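# When the Quadratic Growth Constant Can Be Beaten: A Hessian-Trace Threshold for Smooth Strongly Convex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies unconstrained stochastic minimization of a smooth function that is $\mu$-strongly convex in a general norm. The multi-stage ORDA method of Chen, Lin and Peña has leading complexity term $\tau\sigma^2/(\mu\epsilon)$, where $\tau$ is the quadratic growth constant of the Euclidean Bregman distance. We show that whether $\tau$ can be improved in the worst case depends on a bound $\mu d$ on the trace of the Hessian. Up to logarithmic factors, the threshold is $d=\tau^2$.

For large $\tau$, we construct a norm and objectives with $d=O(\tau^2)$ on which every randomized method needs the factor $\tau/\ln^4\tau$ for all small $\epsilon$. Below the threshold, we give an explicit method whose factor is $\tau^{7/11}d^{2/11}$, up to logarithms in $\tau$ and the condition number. For objectives with condition number $O(n)$ in the maximum norm on $\mathbb R^n$, this reduces the factor $n$ of restarted mirror descent and dual averaging to $\widetilde O(n^{9/11})$.

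## 1 Introduction

We consider the problem

$$f^*=\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is $L$-smooth and $\mu$-strongly convex in a norm $\|\cdot\|$. Each oracle call returns an unbiased gradient estimate with variance at most $\sigma^2$ in the dual norm.

Chen, Lin and Peña [1] treat a more general regularized problem. They assume that the Bregman distance grows quadratically:
$$\tfrac12\|x-y\|^2\le V(x,y)\le\tfrac\tau2\|x-y\|^2 .$$
With the Euclidean distance, their multi-stage ORDA solves (1) to expected accuracy $\epsilon$, from initial error at most $\mathcal V_0$, in

$$O\Big(\sqrt{\frac{\tau L}{\mu}}\,\ln\Big(2+\frac{\mathcal V_0}{\epsilon}\Big)+\tau\,\frac{\sigma^2}{\mu\epsilon}\Big)\tag{2}$$

calls. The dependence on $\epsilon$ is optimal, but $\tau$ can be a power of the dimension. For $\ell_p$ with $p\ge2$ it is $n^{1-2/p}$. Another distance-generating function does not help, because every 1-strongly convex function on the unit $\ell_p$ ball has range $\Omega(n^{1-2/p})$; see [2, 3].

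We ask whether the coefficient of $\sigma^2/(\mu\epsilon)$ in Eq. (2) is a property of the problem or of the method. Suppose that $\operatorname{tr}\nabla^2f\le\mu d$. Our contributions are as follows.

1. **A lower bound.** For all large $n$ and all $\tau\ge 1$, we construct a norm on $\mathbb R^n$ with quadratic growth constant at most $\tau$, and objectives with $d=O(n)$ and $L/\mu=O(n)$. On these, the coefficient is $\Omega(\min\{\tau,\sqrt n\}/\ln^4n)$ whenever $\sigma^2/(\mu\epsilon)\ge Cn^2$ (Theorem 2). Thus the factor $\tau$ is necessary, up to logarithms, already at $d=O(\tau^2)$.

2. **A faster method below that threshold.** The coefficient $\widetilde O(\tau^{7/11}d^{2/11})$ is attainable in every norm, with an additional $\widetilde O(\tau L/\mu)$ calls that do not depend on $\epsilon$ (Theorem 1). This is a polynomial improvement whenever $d\le\tau^{2-a}$ for some fixed $a>0$ and $L/\mu$ is polynomial in $\tau$. So the exponent 2 in the threshold is exact.

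3. **Classical norms.** For $p>4$ and $L/\mu=O(n^{1-2/p})$, the coefficient in $\ell_p^n$ falls from $n^{1-2/p}$ to $\widetilde O(n^{9/11-14/(11p)})$ (Corollary 1).

The method uses $f$ itself to regularize its proximal steps. The objective has the right geometry, so it damps mini-batch noise with no loss of $\tau$. A proximal step of this kind costs oracle calls, so $f$ is given a small weight. Gaussian smoothing makes the number of steps small enough for this trade to be profitable.

The lower bound concerns a constructed norm, not $\ell_p$. Below the threshold, our two bounds do not match.

## 2 Preliminaries and Notation

Let $|\cdot|$ be the Euclidean norm and $\|\cdot\|_*$ the dual of $\|\cdot\|$. For $V(x,y)=\frac12|x-y|^2$, quadratic growth means

$$|x|^2/\tau\le\|x\|^2\le|x|^2,\qquad\text{and hence}\qquad |g|\le\|g\|_*\le\sqrt\tau\,|g|.\tag{3}$$

Write $V_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. We assume that

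$$\frac\mu2\|y-x\|^2\le V_f(y,x)\le\frac L2\|y-x\|^2,\qquad \operatorname{tr}\nabla^2f\le\Lambda\ \text{ almost everywhere}.\tag{4}$$

No continuity of the Hessian is assumed. Each call at a point $x$ returns $G(x,\xi)$ for a fresh independent sample $\xi$, where

$$\mathbb E\,G(x,\xi)=\nabla f(x),\qquad\mathbb E\|G(x,\xi)-\nabla f(x)\|_*^2\le\sigma^2.\tag{5}$$

A method may be randomized and adaptive. It knows the norm, all the parameters, and a point $x_0$ with $f(x_0)-f^*\le\mathcal V_0$.

We let $x^*$ be the minimizer and put
$$\operatorname{gap}(x)=f(x)-f^*,\qquad \kappa=L/\mu,\qquad d=\Lambda/\mu,\qquad \mathcal L=\ln(e\tau\kappa).$$
Since $\nabla^2f\succeq(\mu/\tau)I$ almost everywhere, we have $n\le\tau d$. The letters $C$ and $c$ denote positive absolute constants, and $Z$ is a standard Gaussian vector. Other symbols are local to their sections.

By Eq. (3), $f$ is $L$-smooth and $(\mu/\tau)$-strongly convex in the Euclidean norm, and the Euclidean variance is at most $\sigma^2$. The bound in Eq. (2) is Theorem 3 of [1] applied with these constants.

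## 3 Improved Convergence Rate for Small Hessian Trace

**Theorem 1.** *Assume Eq. (3)–(5). For any $\epsilon>0$, there is a method for (1) that returns $\widehat x$ with $\Pr(\operatorname{gap}(\widehat x)\le\epsilon)\ge3/4$ after at most*

$$C\Big(\sqrt{\tau\kappa}\,\ln\Big(2+\frac{\mathcal V_0}\epsilon\Big)+\tau\kappa\,\mathcal L^4+\tau^{7/11}d^{2/11}\mathcal L^3\,\frac{\sigma^2}{\mu\epsilon}\Big)\tag{6}$$

*oracle calls. It uses $O(n)$ arithmetic operations and Gaussian samples per call.*

If $d\ge\tau^2$, this follows from Eq. (2) and Markov's inequality. We therefore assume $d<\tau^2$.

The method runs in stages. One stage reduces the error from $4H$ to $2H$, with failure probability at most $\beta\in(0,1)$. Its parameters are

$$\delta=\frac16\Big(\frac d{\tau^2}\Big)^{1/11},\qquad\theta=2\sqrt{\ln\frac{4\kappa\tau}\delta},\qquad m=\Big(\frac{1024\,\theta^2\tau d}{\beta\delta^2}\Big)^{1/3},$$

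$$\alpha=\frac1{m+1},\qquad\lambda=\frac{\mu m}{2\tau},\qquad b_0=\frac{\beta H}{16},\qquad s^2=\frac{b_0}\Lambda,\qquad\sigma_s^2=2\sigma^2+8Lb_0,$$

$$D=\Big\lceil\frac{36m}\beta\Big\rceil,\qquad B=\Big\lceil\frac{8\sigma_s^2}{\delta\mu\beta H}\Big\rceil,\qquad T=\Big\lceil\frac1\lambda\max\Big\{6\delta L,\frac{36\delta^2\sigma^2}{\beta H}\Big\}\Big\rceil .$$

**Algorithm 1 (one stage).** Set $y_0=c_0$ equal to the input point. For $k=1,\dots,D$:

1. Let $x_k=(1-\alpha)y_{k-1}+\alpha c_{k-1}$. With fresh samples, compute
$$g_k=\frac{1-2\delta}B\sum_{i=1}^BG(x_k+sZ_i,\xi_i),\qquad q_k(w)=\big(H+\langle g_k,w-x_k\rangle\big)_+ .$$

2. Let $w_0=c_{k-1}$. For $j=1,\dots,T$, with a fresh sample each time, let
$$w_j=\arg\min_w\Big\{q_k(w)+3\delta\langle G(w_{j-1},\xi),w\rangle+\frac\lambda2|w-c_{k-1}|^2+\frac{\lambda T}2|w-w_{j-1}|^2\Big\}.$$

3. Let $z_k=\frac1T\sum_{j=1}^Tw_j$ and $c_k=\frac12(z_k+w_T)$.

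4. If $\frac\lambda2|z_k-c_{k-1}|^2\le H$, *accept* the step and set $y_k=(1-\alpha)y_{k-1}+\alpha z_k$. Otherwise set $y_k=y_{k-1}$.

Output $x_k$ for a uniformly random $k\in\{1,\dots,D\}$.

Each minimization in Step 2 is the proximal mapping of a single hinge function, so it has a closed form.

For the analysis, let $F(x)=\mathbb Ef(x+sZ)$ and $\mathcal E(x)=F(x)-f^*$. Jensen's inequality, the heat equation and Gaussian integration by parts give

$$f\le F\le f+\frac{b_0}2,\qquad 0\le\mathbb E\langle\nabla f(x+sZ),sZ\rangle=s^2\operatorname{tr}\nabla^2F(x)\le b_0.\tag{7}$$

We first show that a small shift cannot reduce certain Gaussian averages by much.

**Proposition 1.** *Let $\psi$ be measurable, and suppose that $\frac\mu2\|u-z\|^2\le\psi(u)\le\frac L2\|u-z\|^2$ for some $z$ and all $u$. If $|v|\le\delta s/(4\theta)$, then for every $x$,*
$$\mathbb E\psi(x+v+sZ)\ge(1-\delta)\,\mathbb E\psi(x+sZ)-b_0.$$

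*Proof of Proposition 1.* Let $P=\mathbb E\psi(x+sZ)$. By Jensen's inequality, $P\ge\frac\mu2\|x-z\|^2$. Therefore $\psi(x+sZ)\le2\kappa P+Ls^2|Z|^2$. Using $n\le\tau d$,
$$\big(\mathbb E\psi(x+sZ)^2\big)^{1/2}\le2\kappa P+2Ls^2n\le2\kappa\tau(P+b_0).$$

The event $\langle v,Z\rangle<-\theta|v|$ has probability at most $e^{-\theta^2/2}=(\delta/(4\kappa\tau))^2$. By the Cauchy–Schwarz inequality, it contributes at most $\frac\delta2(P+b_0)$ to $P$.

Outside this event, the likelihood ratio of the shifted Gaussian satisfies
$$\exp\Big(\frac{\langle v,Z\rangle}s-\frac{|v|^2}{2s^2}\Big)\ge1-\frac\delta4-\frac{\delta^2}{32}\ge1-\frac\delta2 .$$
Since $\psi\ge0$, the shifted average is at least $(1-\frac\delta2)\big(P-\frac\delta2(P+b_0)\big)\ge(1-\delta)P-b_0$. ∎

We prove Theorem 1 from three lemmas. They control an accepted step, the mini-batch noise, and the inner loop.

**Lemma 1.** *If step $k$ is accepted, then*
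$$m\big(\mathcal E(y_k)-\mathcal E(y_{k-1})\big)\le(1-2\delta)\langle\nabla F(x_k),z_k-x_k\rangle+2\delta\operatorname{gap}(z_k)-\delta\operatorname{gap}(x_k)+3b_0.$$

*Proof.* Write $x,y,z$ for $x_k,y_k,z_k$. The shift $v=y-x=\alpha(z-c_{k-1})$ satisfies
$$|v|^2\le\frac{2H}{\lambda m^2}=\frac{4\tau H}{\mu m^3}=\frac{\delta^2s^2}{16\theta^2},$$
so Proposition 1 applies.

Let $\ell_u(z)=F(u)+\langle\nabla F(u),z-u\rangle$ and $P(u)=\mathbb EV_f(z,u+sZ)\ge0$. By Eq. (7),
$$f(z)-\ell_u(z)\le P(u)\le f(z)-\ell_u(z)+b_0 .$$
Proposition 1 with $\psi=V_f(z,\cdot)$ gives $P(y)\ge(1-2\delta)P(x)-b_0$. Hence
$$\ell_y(z)-f^*\le2\delta\operatorname{gap}(z)+(1-2\delta)\big(\mathcal E(x)+\langle\nabla F(x),z-x\rangle\big)+2b_0.$$

Proposition 1 with $\psi=\operatorname{gap}$ gives $(1-\delta)\mathcal E(x)\le\mathcal E(y)+b_0$. Since $\mathcal E\ge\operatorname{gap}$,
$$(1-2\delta)\mathcal E(x)\le\mathcal E(y)+b_0-\delta\operatorname{gap}(x).$$

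Finally, $F(y)=(1-\alpha)\ell_y(y_{k-1})+\alpha\ell_y(z)$. By convexity,
$$\mathcal E(y)\le(1-\alpha)\mathcal E(y_{k-1})+\alpha(\ell_y(z)-f^*).$$
Combine the last three displays and use $(1-\alpha)/\alpha=m$. ∎

**Lemma 2.** *Define*
$$\zeta_k=g_k-(1-2\delta)\nabla F(x_k),\qquad\Psi(\zeta)=\max_w\{\langle\zeta,w-x^*\rangle-\delta\operatorname{gap}(w)\}\ge0,$$
*and let $W_k=\Psi(\zeta_k)+\Psi(-\zeta_k)$. Then $\mathbb EW_k\le\beta H/8$.*

*Proof.* Smoothness and convexity give $\|\nabla f(u)-\nabla f(x)\|_*^2\le2LV_f(u,x)$. By Eq. (7), $\mathbb E\|\nabla f(x+sZ)-\nabla f(x)\|_*^2\le Lb_0$. It follows that
$$\mathbb E\|G(x+sZ,\xi)-\nabla F(x)\|_*^2\le2\sigma^2+8Lb_0=\sigma_s^2.$$

The function $\Psi$ is the conjugate of a function that is $\delta\mu$-strongly convex in $\|\cdot\|$. Thus
$$\Psi(a+b)\le\Psi(a)+\langle\nabla\Psi(a),b\rangle+\frac{\|b\|_*^2}{2\delta\mu},\qquad\Psi(0)=0.$$
Conditionally on $x_k$, the vector $\zeta_k$ is a sum of $B$ independent centered terms. Adding them one at a time gives $\mathbb E\Psi(\pm\zeta_k)\le\sigma_s^2/(2\delta\mu B)\le\beta H/16$. ∎

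The factor $\tau$ does not appear in Lemma 2. This is the source of the improvement.

**Lemma 3.** *Let $\Theta_k(w)=q_k(w)+3\delta\operatorname{gap}(w)\ge0$. Then*
$$\mathbb E\Big[\Theta_k(z_k)+\frac\lambda2|z_k-c_{k-1}|^2\Big]\le\mathbb E\,q_k(x^*)+\lambda\,\mathbb E\big[|c_{k-1}-x^*|^2-|c_k-x^*|^2\big]+\frac{\beta H}4.$$

*Proof.* Let $G_j=\nabla f(w_{j-1})+\Delta_j$ be the sample used to compute $w_j$. The objective in Step 2 is $\lambda(T+1)$-strongly convex in $|\cdot|$. Comparing its values at $w_j$ and $x^*$ gives
$$\begin{aligned}&q_k(w_j)+3\delta\langle G_j,w_j-x^*\rangle+\frac\lambda2|w_j-w_0|^2+\frac{\lambda T}2|w_j-w_{j-1}|^2+\frac{\lambda(T+1)}2|w_j-x^*|^2\\&\qquad\le q_k(x^*)+\frac\lambda2|w_0-x^*|^2+\frac{\lambda T}2|w_{j-1}-x^*|^2 .\end{aligned}$$

We use three further facts:

- $\operatorname{gap}(w_j)\le\langle\nabla f(w_{j-1}),w_j-x^*\rangle+\frac L2|w_j-w_{j-1}|^2$, and $\frac{3\delta L}2\le\frac{\lambda T}4$;
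- $3\delta\langle\Delta_j,w_{j-1}-w_j\rangle\le\frac{\lambda T}4|w_j-w_{j-1}|^2+\frac{9\delta^2|\Delta_j|^2}{\lambda T}$;
- $\mathbb E\langle\Delta_j,w_{j-1}-x^*\rangle=0$ and $\mathbb E|\Delta_j|^2\le\sigma^2$.

Take expectations, average over $j$, and apply Jensen's inequality. This yields
$$\begin{aligned}&\mathbb E\Big[\Theta_k(z_k)+\frac\lambda2|z_k-w_0|^2+\frac\lambda2|z_k-x^*|^2+\frac\lambda2|w_T-x^*|^2\Big]\\&\qquad\le\mathbb E\big[q_k(x^*)+\lambda|w_0-x^*|^2\big]+\frac{9\delta^2\sigma^2}{\lambda T}.\end{aligned}$$
The lemma follows from $2|c_k-x^*|^2\le|z_k-x^*|^2+|w_T-x^*|^2$ and the choice of $T$. ∎

*Proof of Theorem 1.* We first analyze one stage whose input satisfies $\operatorname{gap}(y_0)\le4H$. We claim that every step satisfies

$$H\le\Theta_k(z_k)+\frac\lambda2|z_k-c_{k-1}|^2+W_k+3b_0+m\big(\mathcal E(y_{k-1})-\mathcal E(y_k)\big).\tag{8}$$

For a rejected step, the second term exceeds $H$, the last term is zero, and the others are nonnegative. For an accepted step, the definition of $\Psi$ gives
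$$-\langle\zeta_k,z_k-x_k\rangle\le W_k+\delta\operatorname{gap}(z_k)+\delta\operatorname{gap}(x_k).$$
Insert this into Lemma 1 and use $\langle g_k,z_k-x_k\rangle\le q_k(z_k)-H$. This proves Eq. (8).

Next, convexity of $F$, Eq. (7) and $\delta\le1/6$ give
$$\begin{aligned}\langle g_k,x^*-x_k\rangle&\le(1-2\delta)\big(\tfrac{b_0}2-\operatorname{gap}(x_k)\big)+\delta\operatorname{gap}(x_k)+W_k\\&\le b_0+W_k-\tfrac12\operatorname{gap}(x_k).\end{aligned}$$
Consequently,
$$q_k(x^*)\le H-\min\{H,\tfrac12\operatorname{gap}(x_k)\}+b_0+W_k.\tag{9}$$

Take expectations in Eq. (8), apply Lemmas 2 and 3 and Eq. (9), and average over $k$. We obtain
$$\frac1D\sum_{k=1}^D\mathbb E\min\{H,\tfrac12\operatorname{gap}(x_k)\}\le\frac{m\,\mathcal E(y_0)+\lambda|y_0-x^*|^2}D+\frac{3\beta H}4 .$$
Here $\mathcal E(y_0)\le5H$ and $\lambda|y_0-x^*|^2\le8\lambda\tau H/\mu=4mH$. So the right side is at most $\beta H$. By Markov's inequality, the output has error at most $2H$ with probability at least $1-\beta$.

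We now count calls. Since $m\ge1$, a stage uses
$$D(B+T)\le\frac C{\beta^2}\Big[\Big(\frac m\delta+\delta^2\tau\Big)\frac{\sigma^2}{\mu H}+\kappa\Big(\frac m\delta+\tau\Big)\Big].\tag{10}$$
Let $\tau_*=\tau^{7/11}d^{2/11}\le\tau$. Our choice of $\delta$ gives
$$\delta^2\tau\le\tau_*,\qquad m/\delta\le C(\theta^2/\beta)^{1/3}\tau_*.$$
Also $\theta^2\le C\mathcal L$, because $d\ge1/\tau$.

Finally, let $S=\lceil\log_2(2\tau)\rceil$ and $\beta=1/(8S)$. First run multi-stage ORDA to expected error $2^S\epsilon/8$. By Eq. (2), this costs
$$O\Big(\sqrt{\tau\kappa}\ln\Big(2+\frac{\mathcal V_0}\epsilon\Big)+\frac{\sigma^2}{\mu\epsilon}\Big)$$
calls, and the error is at most $2^S\epsilon$ with probability at least $7/8$.

Then run Algorithm 1 with $H=2^{S-i-1}\epsilon$ for $i=1,\dots,S$. By the union bound, the final error is at most $\epsilon$ with probability at least $3/4$. Summing Eq. (10) over the stages, and using $\tau_*\ge1$, gives Eq. (6). ∎

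**Corollary 1.** *Let $\|\cdot\|=\|\cdot\|_p$ with $4<p\le\infty$, and suppose that $\kappa=O(n^{1-2/p})$. Then the coefficient of $\sigma^2/(\mu\epsilon)$ in Eq. (6) is*
$$O\big(n^{\frac9{11}-\frac{14}{11p}}\ln^4(2n)\big).$$
*This power of $n$ is smaller than $\tau=n^{1-2/p}$ by the factor $n^{\frac2{11}(1-4/p)}$.*

*Proof.* Almost everywhere,
$$\operatorname{tr}\nabla^2f=\mathbb E\langle Z,\nabla^2f\,Z\rangle\le L\,\mathbb E\|Z\|_p^2\le CLn^{2/p}\ln(2n).$$
So we may take $d=O(n\ln(2n))$ in Theorem 1. ∎

The order $n^{1-2/p}$ is the smallest possible condition number in $\ell_p^n$ [4]. The same calculation gives a polynomial gain for all $\kappa\le n^{2-6/p-a}$ with fixed $a>0$. In the maximum norm, this covers $n\le\kappa\le n^{2-a}$.

## 4 Lower Bound for Large Hessian Trace

**Theorem 2.** *There are absolute constants $C,c,n_0$ with the following property. For every $n\ge n_0$ and $\tau\ge1$, there is a norm on $\mathbb R^n$ satisfying Eq. (3) for which the following holds whenever $\sigma^2/(\mu\epsilon)\ge Cn^2$. For every randomized method that makes at most*
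$$c\,\frac{\min\{\tau,\sqrt n\}}{\ln^4n}\cdot\frac{\sigma^2}{\mu\epsilon}$$
*calls, there is an instance of Eq. (4)–(5) on which its error exceeds $\epsilon$ with probability at least $3/4$. The instance has $L=\Lambda=C\mu n$ and $\operatorname{gap}(0)\le C\epsilon\ln n$.*

The instance hides a chain of directions that the oracle reveals one at a time. The main difficulty is to keep the function strongly convex while the unrevealed directions have no effect on the gradient, for queries of every size.

### 4.1 The norm

Let
$$\eta=14\sqrt{\frac{\ln n}n},\qquad\mathcal D=\{2^{-i}:0\le i\le\lceil\log_2(1/\eta)\rceil\},\qquad J=2|\mathcal D|.$$
Fix a small absolute constant $c_1\le10^{-3}$, and let
$$K=\min\{\lfloor\tau\rfloor,\lfloor c_1/(\eta J)\rfloor\}.$$
Thus $\eta KJ\le c_1$ and $J=O(\ln n)$. The constants $C$ in Lemmas 4–6 do not depend on $c_1$, so we may assume that $Cc_1$ is as small as needed.

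There is a set $\mathcal U$ of $n^{10}$ unit vectors with two properties:

- **(U1)** $|\langle v,v'\rangle|\le\eta/2$ for distinct $v,v'\in\mathcal U$.
- **(U2)** For every $x$, at most a fraction $n^{-4}$ of the vectors $v\in\mathcal U$ satisfy $|\langle v,x\rangle|>\eta|x|/2$.

To see this, draw the vectors independently from $\{\pm n^{-1/2}\}^n$. For fixed $x$, Hoeffding's inequality bounds the probability of the event in (U2) by $2n^{-24}$. A union bound gives (U1). The events in (U2) form a class of VC dimension $O(n)$. By the Vapnik–Chervonenkis inequality, their frequencies are uniformly within $O(\sqrt{n\ln n/n^{10}})=o(n^{-4})$ of their probabilities, with probability tending to one. This gives (U2).

Define
$$\|x\|=\max\Big\{\frac{|x|}{\sqrt K},\ \max_{v\in\mathcal U}|\langle v,x\rangle|\Big\}.$$
This norm satisfies Eq. (3) with $K\le\tau$ in place of $\tau$.

The hidden parameter is a sequence $v_1,\dots,v_K$, drawn uniformly from $\mathcal U$ without replacement. Let $\Pi_j$ be the orthogonal projection onto $\{v_1,\dots,v_j\}^\perp$. The vectors $u_k=\Pi_{k-1}v_k/|\Pi_{k-1}v_k|$ are orthonormal.

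**Lemma 4.** *We have $|\Pi_{k-1}v_k|\ge\frac12$, $\ \|u_k\|_*\le4$, and $\|\sum_kz_ku_k\|\le2\|z\|_\infty$.*

*Proof.* By (U1), the Gram matrix of $v_1,\dots,v_k$ has the form $I+E$, where the absolute row sums of $E$ are at most $K\eta/2\le1/2$. Its eigenvalues are at least $1/2$, which gives the first claim.

Solving the normal equations shows that $v_k-\Pi_{k-1}v_k$ is a combination of $v_1,\dots,v_{k-1}$ whose coefficients have $\ell_1$ norm at most $K\eta\le1$. Hence $u_k$ is a combination of $v_1,\dots,v_k$ whose coefficients have $\ell_1$ norm at most 4. Since $\|v\|_*\le1$ on $\mathcal U$, the second claim follows.

It also follows that $|\langle v,u_k\rangle|\le2\eta$ for every $v\in\mathcal U\setminus\{v_k\}$; for $v_1,\dots,v_{k-1}$ this inner product is zero. Thus $\sum_k|\langle v,u_k\rangle|\le2$ for all $v\in\mathcal U$, which gives the last claim. ∎

### 4.2 The objective

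Put $w_0=1$ and $w_k=\langle u_k,x\rangle$. For $0\le j\le K$, define
$$t_j(x)=\min_{z\in[-2,2]^j}\Big\{\sqrt{1+\Big|x-\sum_{k\le j}z_ku_k\Big|^2}+100\eta\|z\|_1\Big\}.\tag{11}$$
The smooth part is locally strongly convex in $z$. So the minimizer is unique and locally Lipschitz in $x$. At the minimizer, write $r=x-\sum_k z_ku_k$ and $\rho=\sqrt{1+|r|^2}$. Then
$$\nabla t_j=r/\rho,\qquad1\le\rho\le t_j\le\rho+1\le2\rho,\qquad|w_k|\le3t_j.\tag{12}$$

Fix a convex $C^2$ function $\varphi$ that vanishes on $(-\infty,4]$ and has slope 1 on $[5,\infty)$. Let
$$\Gamma(y_1,y_2)=\varphi\Big(\sqrt{1+y_1^2}+\sqrt{1+y_2^2}\Big),$$
with partial derivatives $\Gamma_1,\Gamma_2$. The following properties follow directly from the formula.

- **(G1)** $\Gamma$ is convex and vanishes near $[-2,2]\times[-1,1]$. Also $(|y_1|-5)_+\le\Gamma\le|y_1|+|y_2|$.
- **(G2)** $|\Gamma_1|,|\Gamma_2|\le1$ and $|\Gamma-y_1\Gamma_1|\le C(1+|y_2|)$.
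- **(G3)** Let $M(y)=\operatorname{diag}\big((1+y_i^2)^{-3/2}\big)$. Then $\nabla^2\Gamma\preceq CM(y)$ everywhere, and $\nabla^2\Gamma=M(y)$ when $\max_i|y_i|\ge4$.

Let $\mathcal I$ consist of the $J$ pairs $(0,b)$ with $b\in\mathcal D$ and $(a,1)$ with $a\in\mathcal D$. Define
$$E_k(x,t)=\sum_{(a,b)\in\mathcal I}b\,(a+\eta t)\,\Gamma\Big(\frac{w_k-w_{k-1}}{a+\eta t},\frac{w_k}{b+\eta t}\Big),$$
$$f_j(x)=\frac12t_j(x)^2+\sum_{k\le j}E_k(x,t_j(x))+\frac12\big(|x|-2\sqrt K\big)_+^2 .$$
The function $f_j$ depends only on $v_1,\dots,v_j$. The hard objective, before scaling, is $f_K$.

For one summand $e$ of $E_k$, write $\ell_1=a+\eta t$ and $\ell_2=b+\eta t$, and let $y_1,y_2$ be the arguments of $\Gamma$. Note that $\eta\le\ell_1\le\ell_2$ for $t\ge1$. We have
$$\partial_te=b\eta\Big(\Gamma-y_1\Gamma_1-\frac{\ell_1}{\ell_2}y_2\Gamma_2\Big).$$
At $t=t_j(x)$, Eq. (12) gives $b|y_2|\le3t$ and $\eta|y_2|\le3$. So by (G2),
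$$|\partial_te|\le Cb\eta(1+|y_2|)\le C\min\{\eta t,1\}.\tag{13}$$

We prove Theorem 2 with two further lemmas.

**Lemma 5.** *The function $f_K$ satisfies Eq. (4) with $\mu=c_0$ and $L=\Lambda=Cn$, where $c_0>0$ is an absolute constant.*

*Proof.* The gradient of $f_K$ is locally Lipschitz. It therefore suffices to bound the second derivative almost everywhere along each line. Dots denote derivatives along a line with direction $\dot x$. Write $t=t_K$ and $S=\max_k|\dot w_k|\le|\dot x|$.

*Step 1: the function $t$.* Call an index $k$ *free* if $0<|z_k|<2$ in Eq. (11). For a free index, the optimality condition reads
$$\langle r,u_k\rangle/\rho=100\eta\operatorname{sign}z_k,$$
and the right side is locally constant. At almost every point of the line, $\dot z_k=0$ for all other indices. Hence the derivative of $r/\rho$ is orthogonal to $\dot x-\dot r=\sum_k\dot z_ku_k$.

This derivative equals $P\dot r$, where $P=(I-rr^\top/\rho^2)/\rho\succeq0$. Therefore
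$$\ddot t=\langle P\dot r,\dot x\rangle=\langle P\dot r,\dot r\rangle,\qquad0\le\ddot t\le|\dot x|^2/\rho,\qquad|\dot t|\le|\dot x|.$$

Moreover, $|\dot t-\langle r,\dot r\rangle/\rho|\le100\eta K\|\dot z\|_\infty$ and $\|\dot z\|_\infty\le S+|\dot r|$. It follows that
$$|\dot r|^2=\rho\ddot t+\frac{\langle r,\dot r\rangle^2}{\rho^2}\le t\ddot t+2\dot t^2+Cc_1(S^2+|\dot r|^2).\tag{14}$$

*Step 2: the summands.* For a summand $e=b\ell_1\Gamma(y)$ of $E_k$,
$$\ell_1\dot y_1=\dot w_k-\dot w_{k-1}-y_1\eta\dot t,\qquad\ell_2\dot y_2=\dot w_k-y_2\eta\dot t.\tag{15}$$
Differentiating twice gives
$$\ddot e=b\ell_1\langle\dot y,\nabla^2\Gamma\,\dot y\rangle+2b\eta\dot t\,\Gamma_2\dot y_2\Big(1-\frac{\ell_1}{\ell_2}\Big)+(\partial_te)\,\ddot t .$$
The middle term has absolute value at most $2\eta|\dot t|(S+3|\dot t|)$.

Let $Q_k\ge0$ be the sum of the first terms over $\mathcal I$, and let $Q=\sum_kQ_k$. Let $R\in[0,|\dot x|^2]$ be the second derivative of the last term of $f_K$. By Eq. (13) and $\eta KJ\le c_1$,
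$$\big|\ddot f_K-(\dot t^2+t\ddot t+Q+R)\big|\le Cc_1(\dot t^2+t\ddot t+S^2).\tag{16}$$

*Step 3: the upper bounds.* By (G3) and Eq. (15),
$$Q_k\le\frac{CJ}\eta\big(\dot w_k^2+\dot w_{k-1}^2+\eta^2\dot t^2\big).$$
Hence
$$\ddot f_K\le C|\dot x|^2+\frac{CJ}\eta\sum_{k=1}^K\langle u_k,\dot x\rangle^2.$$
The trace of this quadratic form is $Cn+CJK/\eta$, and $JK/\eta\le c_1/\eta^2\le n$. Since $|\dot x|^2\le K\|\dot x\|^2$, we also get $\ddot f_K\le Cn\|\dot x\|^2$.

*Step 4: the lower bound.* If $|x|\ge4\sqrt K$, then $R\ge|\dot x|^2/2$, and Eq. (16) gives $\ddot f_K\ge\|\dot x\|^2/4$.

Now suppose $|x|<4\sqrt K$. Then $t\le\sqrt{1+16K}$, so $\eta t\le1/100$. If $k$ is not free, then $\dot w_k^2=\langle\dot r,u_k\rangle^2\le|\dot r|^2$. We claim that every free $k$ satisfies
$$\dot w_k^2\le\dot w_{k-1}^2+CQ_k+C\eta(\dot t^2+S^2).\tag{17}$$

For a free $k$ we have $|w_k|=|z_k|+100\eta\rho\in[50\eta t,3]$. Put $\Delta=|w_k-w_{k-1}|$. We select one pair from $\mathcal I$ according to the size of $\Delta$.

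- If $\Delta\le8\eta t$, take $(0,b)$ with $|w_k|/20<b\le|w_k|/10$. Then $|y_1|\le8$ and $8\le|y_2|\le20$.
- If $8\eta t<\Delta\le8$, take $(a,1)$ with $\Delta/16<a\le\Delta/8$. Then $4\le|y_1|\le16$ and $|y_2|\le3$.
- If $\Delta>8$, take $(1,1)$. Then $|y_1|\ge4$, $|y_2|\le3$ and $\ell_1=\ell_2\in[1,2]$.

In each case $\ell_2\le2b$, and $\nabla^2\Gamma=M(y)$ by (G3).

In the third case, $Q_k\ge c(\dot w_k-y_2\eta\dot t)^2$, which implies Eq. (17).

In the first two cases $y$ is bounded. Thus $Q_k\ge cb\ell_1|\dot y|^2\ge c\,\ell_1\ell_2|\dot y_1\dot y_2|$. By Eq. (15),
$$\dot w_k^2-\dot w_{k-1}^2\le2|\dot w_k|\,|\dot w_k-\dot w_{k-1}|\le2\ell_1\ell_2|\dot y_1\dot y_2|+C\eta(\dot t^2+S^2).$$
This proves Eq. (17).

Sum Eq. (17) back to the last index that is not free, or to $\dot w_0=0$. We get
$$S^2\le|\dot r|^2+CQ+Cc_1(\dot t^2+S^2).$$
Together with Eq. (14), this gives $S^2+|\dot r|^2\le C(\dot t^2+t\ddot t+Q)$. By Eq. (16), $\ddot f_K\ge c(S^2+|\dot r|^2)$.

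Finally, Lemma 4 gives $\|\dot x\|\le|\dot r|+2\|\dot z\|_\infty\le3|\dot r|+2S$. Hence $\ddot f_K\ge c_0\|\dot x\|^2$. ∎

Call level $k$ *active* at $x$ if $|\langle u_k,x\rangle|>\eta|\Pi_{k-1}x|$. This depends only on $x$ and $v_1,\dots,v_k$. Let $j(x)$ be the largest active level, or 0 if there is none.

For $j<K$, let $g_j(x)$ be the gradient of $x\mapsto E_{j+1}(x,t_j(x))$, and put $g_K=0$. The function $g_j$ depends only on $v_1,\dots,v_{j+1}$.

**Lemma 6.** *Let $x\in\mathbb R^n$ and $j=j(x)$.*

*(a) $\nabla f_K(x)=\nabla f_j(x)+g_j(x)$.*

*(b) $\|g_j(x)\|_*\le A:=CJ$ and $\|\nabla f_j(x)-\nabla f_0(x)\|_*\le n$.*

*(c) If $j<K$, then $f_K(x)-\min f_K>1/2$.*

*Proof.* (a) Let $z,r,\rho$ correspond to $t_j(x)$. For $k>j$,
$$|\langle r,u_k\rangle|=|w_k|\le\eta|\Pi_jx|\le\eta\rho.$$
So $z$, padded with zeros, satisfies the optimality conditions for $t_K(x)$. Thus $t_K$ and $t_j$ have the same value $t$ and the same gradient at $x$.

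For $k\ge j+2$, every summand of $E_k$ has $|y_1|\le2$ and $|y_2|\le1$. By (G1), it vanishes near $x$. This proves (a).

(b) In each summand of $E_{j+1}$ we have $|y_2|\le1$. Hence $|\partial_te|\le C\eta$ by Eq. (13). Its derivatives in $w_j$ and $w_{j+1}$ are at most 2 in absolute value. Since $\|u_k\|_*\le4$ and $\|\nabla t_j\|_*\le\sqrt K$, we get $\|g_j\|_*\le CJ$.

By Eq. (12), $|t_j\nabla t_j-x|\le1+2\sqrt K$. By Eq. (13), each of the at most $KJ$ summands in $f_j$ has a gradient of Euclidean norm at most $C$. So $\|\nabla f_j-\nabla f_0\|_*\le CK^{3/2}J\le n$ for large $n$.

(c) Consider $x^\circ=\sum_ku_k$. There $t\le1+100\eta K$ and $y_1=0$ in every summand. By (G1), the summands with $b=1$ vanish, and each of the others is at most $\eta t$. Hence $f_K(x^\circ)\le\frac12+Cc_1$.

Now consider $x$. If $t\ge2$, then $f_K(x)\ge2$. Otherwise $|w_K|\le\eta t\le2\eta$, and the pair $(0,1)$ alone gives
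$$f_K(x)\ge\frac12+\sum_{k=1}^K\big(|w_k-w_{k-1}|-5\eta t\big)\ge\frac32-Cc_1.$$
Both cases imply (c). ∎

*Proof of Theorem 2.* We first construct an oracle for $f_K$ with noise level $\bar\sigma\ge2n$. Let
$$p_0=4n^2/\bar\sigma^2,\qquad p_1=4A^2/\bar\sigma^2,$$
so that $p_1\le p_0\le1$. Let $\xi$ be uniform on $[0,1]$. With $j=j(x)$, define
$$G(x,\xi)=\nabla f_0(x)+\frac{\mathbf 1\{\xi\le p_0\}}{p_0}\big(\nabla f_j(x)-\nabla f_0(x)\big)+\frac{\mathbf 1\{\xi\le p_1\}}{p_1}\,g_j(x).\tag{18}$$
By Lemma 6, this oracle is unbiased at every $x$. Its root mean square error in $\|\cdot\|_*$ is at most $n/\sqrt{p_0}+A/\sqrt{p_1}=\bar\sigma$.

Fix a method that makes $N\le K/(8p_1)$ calls. Denote its queries by $x_1,\dots,x_N$ and its output by $x_{N+1}$. Let
$$k_i=\min\big\{K,\ \#\{i'<i:\xi_{i'}\le p_1\}\big\}.$$
Consider a *simulated run*. Call $i$ is answered by Eq. (18), but with $j$ equal to the largest active level not exceeding $k_i$, or 0 if there is none.

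Condition on all the $\xi_i$ and on the internal randomness of the method. By induction, the simulated point $x_i$ is a function of $v_1,\dots,v_{k_i}$. Suppose that a level $k>k_i$ is active at $x_i$. By Lemma 4,
$$|\langle v_k,\Pi_{k-1}x_i\rangle|>\eta|\Pi_{k-1}x_i|/2.$$
Given $v_1,\dots,v_{k-1}$, this has probability at most $2n^{-4}$, by (U2).

We exclude two events in the simulated run.

1. $k_{N+1}=K$. By Markov's inequality, this has probability at most $Np_1/K\le1/8$.
2. A level above $k_i$ is active at $x_i$, either for $i=N+1$ or for some $i\le N$ with $\xi_i\le p_0$. Since $Np_0\le Kn^2$ and $K\le\sqrt n$, this has probability at most $(Np_0+1)\,2Kn^{-4}\le4/n\le1/8$.

Outside these events, the simulated run and the real run coincide. Indeed, calls with $\xi_i>p_0$ return $\nabla f_0(x_i)$ in both runs, and all other calls use the same $j$. Moreover, $j(x_{N+1})<K$.

By Lemma 6(c), the error exceeds $1/2$ with probability at least $3/4$. This probability is an average over $v_1,\dots,v_K$, so the same bound holds for some fixed sequence.

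It remains to scale. Let $\omega^2=2c_0\epsilon/\mu$ and $\bar\sigma^2=c_0\sigma^2/(2\mu\epsilon)$. Take
$$f(x)=2\epsilon f_K(x/\omega),\qquad\text{with oracle }\ (2\epsilon/\omega)\,G(x/\omega,\xi).$$
By Lemma 5, this instance satisfies Eq. (4)–(5) with $L=\Lambda=C\mu n$. The assumption $\sigma^2/(\mu\epsilon)\ge Cn^2$ ensures $\bar\sigma\ge2n$. By (G1), $f_K(0)\le\frac12+J$, so $\operatorname{gap}(0)\le C\epsilon\ln n$. Finally,
$$\frac K{8p_1}=\frac{c_0K}{64A^2}\cdot\frac{\sigma^2}{\mu\epsilon}\ge c\,\frac{\min\{\tau,\sqrt n\}}{\ln^4n}\cdot\frac{\sigma^2}{\mu\epsilon}.\qquad∎$$

**Corollary 2.** *Consider problem (1) under Eq. (3)–(5), with success probability $3/4$ and $\epsilon\to0$.*

*(a) If $d\le\tau^{2-a}$ for some $a>0$, then in every norm the coefficient of $\sigma^2/(\mu\epsilon)$ can be reduced to $O(\tau^{1-2a/11}\mathcal L^3)$.*

*(b) If $\tau$ is large and $d,\kappa\ge C\tau^2$, then there is a norm in dimension $\lceil\tau^2\rceil$ in which every method has coefficient $\Omega(\tau/\ln^4\tau)$.*

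*Proof.* Part (a) is Theorem 1. For (b), take $n=\lceil\tau^2\rceil$ in Theorem 2, and note that the class defined by Eq. (4) grows with $L$ and $\Lambda$. ∎

## 5 Related Works

**Upper bounds.** Multi-stage methods under quadratic growth were developed by Ghadimi and Lan [5] and by Chen, Lin and Peña [1]. Juditsky and Nesterov [2] replace $\tau$ by the range of a 1-strongly convex function on the unit ball. In $\ell_p^n$ with $p\ge2$, none of these bounds has a coefficient of order below $n^{1-2/p}$. To our knowledge, Theorem 1 is the first polynomial improvement of that coefficient under Eq. (4)–(5).

Better coefficients are known under stronger assumptions. Sample average approximation has dimension-free sample complexity in any norm, but it needs strongly convex sample functions that can be inspected in full [6, 7]. Averaging [8] and instance-optimal methods [9] give rates governed by the Hessian at the minimizer. They rely on regularity of that Hessian, which Eq. (4) does not provide.

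**Lower bounds.** The bounds of Nemirovski and Yudin [10] and of Agarwal et al. [11] establish the order $1/\epsilon$. They measure strong convexity in the Euclidean norm. They do not show that $\tau$ is necessary when strong convexity and noise are measured in dual norms.

**Techniques.** The closest precedent is the work of Bubeck, Jiang, Lee, Li and Sidford [12] on parallel nonsmooth optimization. They show that gradient descent is optimal for up to about $\sqrt n$ rounds, using a wall function, and can be beaten afterwards, using Gaussian smoothing. Our threshold is an analogue for the total number of stochastic calls, and $t_K$ plays the role of their wall.

Several other ingredients have earlier sources:

- Randomized smoothing was combined with acceleration in [13], and Gaussian likelihood ratios are used on small balls in [14].
- The inner loop of Algorithm 1 is a form of gradient sliding [15].
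- Rejecting long moves in an accelerated level method appears in [16].
- The conjugate-function argument of Lemma 2 follows [17].
- Revealing one link of a hidden chain with small probability is the device of [18].

The new elements are the use of the objective as a noise-damping regularizer, in the form of Lemma 1 and Eq. (8), and the multiscale coupling of Section 4.2. That coupling provides strong convexity while keeping the chain hidden in dimension $\widetilde O(K^2)$.

## 6 Conclusions and Future Works

For smooth unconstrained problems, the factor $\tau$ in multi-stage ORDA is optimal up to logarithms, in the worst case over norms, once the normalized Hessian trace and the condition number reach order $\tau^2$. It is polynomially suboptimal when the trace is polynomially smaller and the condition number is polynomial in $\tau$.

Three questions remain open. First, below the threshold we have only placed the worst-case coefficient between $\sqrt d$ and $\tau^{7/11}d^{2/11}$, up to logarithms. Second, we do not know whether $\tau$ is optimal in $\ell_p^n$ for $2<p\le4$. Third, our proof of Theorem 1 does not cover the constraints, regularizers and nonsmooth terms that ORDA allows.
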